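\documentclass[twoside,12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\newenvironment{keywords}{\centerline{\bf\small
Keywords}\begin{quote}\small}{\par\end{quote}\vskip 1ex}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\e}{{\rm e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}

\title{\bf\Large A Short Proof of the Loss Bound for\\
Online Learning of k-CNF Boolean Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Veness and Hutter proved that their hybrid Bayesian predictor loses at most
$2d^2$ bits on any sequence labelled by a monotone conjunction of $d\geq2$
variables, and deduced a polynomial loss bound for k-CNF functions.
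We give a short counting proof of this theorem, with no sums over hypotheses.
For the same predictor and under the same assumptions, it yields the bound $d^2$.
It also determines the worst case loss exactly, as $-d\log(1-2^{-d/2^d})$.
\end{abstract}

\begin{keywords}
k-CNF, Monotone Conjunctions, Online Learning, Logarithmic Loss
\end{keywords}

\section{Introduction}

One of the oldest algorithms in learning theory is Valiant's elimination rule
\cite{Val84}, which learns a conjunction by starting from all $d$ variables and
deleting those that are false in some positive example.
Its standard analysis in Littlestone's mistake bound model \cite{Lit88} rests on
two facts: a variable of the target is never deleted, and any other variable is
deleted at most once.

Veness and Hutter \cite{VH14} studied the same problem under the logarithmic loss.
They showed that the uniform Bayesian mixture over monotone conjunctions is
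\#P-hard to compute, and designed an efficient substitute $\zeta_d$ that conditions
on the positive examples and memorizes the negative ones.
Their main result \cite[Theorem~8]{VH14} bounds its cumulative loss by $2d^2$,
however long the sequence.
The proof works with the mixture, and estimates sums over the hypotheses
consistent with the positive examples.
We know of no simpler proof in the literature.\footnote{A conference version
\cite{VHOB15} adds a third algorithm. We did not have its full text, so all
statement numbers and comparisons refer to \cite{VH14}.}

Our contribution is to show that the two facts about elimination are enough.
The probability that $\zeta_d$ gives to the label $1$ has a closed form, with one
equal factor for each variable that this label would delete.
The loss can therefore be counted variable by variable: at most $d$ bits for each
variable outside the target, and at most $d/2$ bits for each one inside it.
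Section~\ref{sec:main} contains the whole proof.
The later sections recover the other loss bounds for the algorithms of
\cite{VH14} and show that the count is tight.

\section{Preliminaries}

We keep the setting of \cite{VH14}.

\paragraph{Notation.}
Let $\cB:=\{0,1\}$, and let $a^i$ be the $i$th component of $a\in\cB^d$.
A set $\cS\subseteq\{1,\dots,d\}$ defines the monotone conjunction
$h_\cS(a):=\bigwedge_{i\in\cS}a^i$, which is identically $1$ if $\cS$ is empty.
We write $\log$ for the binary logarithm and $\ln$ for the natural one.
The integers $n$, $d$ and $k$ are positive.

\paragraph{Problem Setup.}
In round $t$, a predictor $\rho$ sees a vector $a_t\in\cB^d$, announces a
distribution $p_t$ on $\cB$, and then sees a label $x_t\in\cB$.
Its loss after $n$ rounds is
\[
  \cL_n(\rho) ~:=~ \sum_{t=1}^n -\log p_t(x_t).
\]
Round $t$ is \emph{positive} if $x_t=1$ and \emph{negative} otherwise.
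The labels are \emph{generated} by a target $h_{\cS^*}$ if $x_t=h_{\cS^*}(a_t)$
for all $t$. Nothing is assumed about the vectors $a_t$.

\paragraph{Elimination.}
Valiant's rule maintains a set $\cD_t$ of surviving variables, starting from
$\cD_1:=\{1,\dots,d\}$. Let
\[
  \cZ_t ~:=~ \{\, i\in\cD_t : a_t^i=0 \,\}
\]
be the survivors that are false in round $t$.
A positive round deletes them, $\cD_{t+1}:=\cD_t\setminus\cZ_t$, and a negative
round leaves $\cD_{t+1}:=\cD_t$.

\section{A counting proof of the loss bound for monotone conjunctions}
\label{sec:main}

We first put the predictor in closed form, and then add up its loss.

\paragraph{Algorithm.}
The predictor $\zeta_d$ \cite[Algorithm~1]{VH14} uses the parameter
$\alpha:=2^{-d/2^d}$ and stores the set $\cA_t$ of vectors seen in negative rounds
before $t$.
If $a_t\in\cA_t$, it predicts $0$ with certainty.
Otherwise, with $w_i:=1$ for $i\in\cD_t$ and $w_i:=0$ for $i\notin\cD_t$, it predicts
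\begin{equation}\label{eq:closed}
  p_t(1) ~:=~ \prod_{i=1}^d
  \frac{(1-\alpha)+\alpha w_i a_t^i}{(1-\alpha)+\alpha w_i}
  ~=~ (1-\alpha)^{|\cZ_t|}.
\end{equation}
The equality holds because the $i$th factor is $1-\alpha$ for $i\in\cZ_t$ and $1$
for every other $i$.\footnote{In \cite{VH14} this prediction is also defined as a
posterior probability: put each $i$ in $\cS$ independently with probability
$\alpha$, condition on the earlier positive examples, and ask whether
$h_\cS(a_t)=1$. That is
$\Pr(\cS\cap\cZ_t=\emptyset\mid\cS\subseteq\cD_t)$, which by independence is again
$(1-\alpha)^{|\cZ_t|}$.}

\paragraph{Analysis.}
Let $\lambda:=-\log(1-\alpha)$ be the cost in bits of one such factor.

\begin{lemma}\label{lem:cost}
If $d\geq2$, then $\lambda\leq d$.
\end{lemma}
\begin{proof}
By Bernoulli's inequality,
$1-2^{d-1}(1-\alpha)\leq\alpha^{2^{d-1}}=2^{-d/2}\leq\frac12$, so
$1-\alpha\geq2^{-d}$.
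\end{proof}

\begin{theorem}\label{thm:main}
For all $n$ and $d$ and all $a_1,\dots,a_n\in\cB^d$, if the labels are generated by
a monotone conjunction $h_{\cS^*}$ with $|\cS^*|=s$, then
\begin{equation}\label{eq:main}
  \cL_n(\zeta_d) ~\leq~ (d-s)\,\lambda + s\,\frac d2 .
\end{equation}
In particular, $\cL_n(\zeta_d)\leq d^2$ whenever $d\geq2$.
\end{theorem}
\begin{proof}
In a positive round $a_t\notin\cA_t$, since equal vectors have equal labels.
By Equation~\ref{eq:closed} the loss is $|\cZ_t|\lambda$, that is, $\lambda$ for
each variable deleted.
The variables of $\cS^*$ are true in every positive round and so are never deleted,
and the other $d-s$ are deleted at most once each.
The positive rounds therefore cost at most $(d-s)\lambda$.

In a negative round $a_t^i=0$ for some $i\in\cS^*\subseteq\cD_t$, so
$|\cZ_t|\geq1$ and $p_t(0)\geq\alpha$.
The loss is thus at most $-\log\alpha=d/2^d$, and it is zero if $a_t$ has appeared
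before.
At most $s2^{d-1}$ vectors have a zero in some coordinate of $\cS^*$, so the
negative rounds cost at most $sd/2$.

Adding the two gives (\ref{eq:main}), and Lemma~\ref{lem:cost} gives the last claim.
\end{proof}

\paragraph{Discussion.}
The split by label, and the observation that a negative vector is paid for only
once, are taken from \cite{VH14}.
Their proof then telescopes the positive rounds into a marginal likelihood, and
bounds this by the prior weight of the target.
For the negative rounds it evaluates one sum over the subsets of $\cD_t$, and bounds
a second such sum by the single term $\cS=\cD_t$.
Equation~\ref{eq:closed} replaces all four steps.
It has the form of a noisy-OR \cite{Pea88}, and is implicit in their formula
$(1-\alpha)^{d-|\cD_t|}$ for the marginal likelihood, but their proof does not use it.
Keeping a single term gives only $p_t(0)\geq\alpha^{|\cD_t|}$ in place of
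$p_t(0)\geq\alpha$, which is the source of their second $d^2$.
Lemma~\ref{lem:cost} is the inequality of their Lemma~7, obtained there from an
exponential estimate and a change of base.

\section{The memory efficient predictor}

For completeness we include the bound \cite[Theorem~9]{VH14} for the second
predictor of Veness and Hutter.
The argument in this section is theirs, written as a product.

\paragraph{Algorithm.}
The predictor $\pi_d$ gives probability $t/(t+1)$ to the guess $h_{\cD_t}(a_t)$ and
$1/(t+1)$ to the other label. It stores no negative examples.

\paragraph{Analysis.}
Only the number of wrong guesses needs to be bounded.

\begin{theorem}\label{thm:second}
For all $n$ and $d$ and all $a_1,\dots,a_n\in\cB^d$, if the labels are generated by
a monotone conjunction, then $\cL_n(\pi_d)\leq(d+1)\log(n+1)$.
\end{theorem}
\begin{proof}
The guess is $0$ exactly when $\cZ_t\neq\emptyset$.
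We have seen that this holds in every negative round, so a wrong guess occurs only
in a positive round that deletes a variable.
The set $\cM$ of such rounds has at most $d$ elements, and hence
\[
  \prod_{t=1}^n p_t(x_t)
  ~=~ \prod_{t=1}^n\frac{t}{t+1}\prod_{t\in\cM}\frac1t
  ~\geq~ \frac{1}{(n+1)\,n^d}. \qedhere
\]
\end{proof}

\section{Consequences for $k$-CNF Boolean functions}

We now apply Valiant's reduction \cite{Val84}, as in \cite{VH14}.
A $k$-CNF function is a conjunction of clauses, each a disjunction of $k$ literals.
From $d$ variables and their negations one can write down $m:=(2d)^k\geq2$ such
clauses.
Let $c(a)\in\cB^m$ list their truth values at $a\in\cB^d$.
Every $k$-CNF function of $a$ is a monotone conjunction of the components of $c(a)$,
so Theorems~\ref{thm:main} and~\ref{thm:second} apply in dimension $m$.

\begin{corollary}
For all $n$, $d$ and $k$, if the labels are generated by a $k$-CNF function of $d$
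variables, then $\zeta_m$ and $\pi_m$, run on $c(a_1),\dots,c(a_n)$, satisfy
\[
  \cL_n(\zeta_m)\leq 2^{2k}d^{2k}
  \qquad\text{and}\qquad
  \cL_n(\pi_m)\leq(2^kd^k+1)\log(n+1).
\]
\end{corollary}

The first bound is half of that in \cite[Corollary~10]{VH14}, and the second is
unchanged.

\section{Tightness}

Veness and Hutter assessed the tightness of their bound by simulation.
Inequality~(\ref{eq:main}) settles the question.

\begin{corollary}\label{cor:exact}
For all $n$ and $d$, the maximum of $\cL_n(\zeta_d)$ over all sequences whose labels
are generated by a monotone conjunction is $d\lambda=-d\log(1-2^{-d/2^d})$.
\end{corollary}
\begin{proof}
Put $y:=2^{d/2}$, so that $-\ln\alpha=(2\ln y)/y^2$.
Since $\ln y\leq y/\e\leq y/2$, we have $1-\alpha\leq-\ln\alpha\leq1/y$.
Thus $\lambda\geq d/2$, and the right side of (\ref{eq:main}) is at most $d\lambda$.
With $\cS^*=\emptyset$ and $a_1=(0,\dots,0)$, the first round alone costs $d\lambda$.
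\end{proof}

As $d\to\infty$, this maximum is $d^2-d\log(d\ln2)+o(1)$, so the leading constant in
the bound $d^2$ cannot be lowered.
For $d=1$ it is $-\log(1-2^{-1/2})<2$, so the original bound $2d^2$ also holds in
the one dimension that \cite{VH14} excludes.

\paragraph{Comparison with the reported experiments.}
Table~\ref{tbl:exact} sets $d\lambda$ beside the largest losses observed in
\cite[Table~1]{VH14}.
Seven of the eight entries agree in every digit reported.
The remaining one, at $d=32$, differs by a transposition of two digits and may be a
misprint.

\begin{table}[h!]
\centering\small
\begin{tabular}{|l||c|c|c|c|c|c|c|c|}
\hline
$d$ & 2 & 4 & 8 & 16 & 32 & 64 & 128 & 256\\
\hline
Observed   & 3.5 & 10.6 & 44.4 & 200.462 & 808.9 & 3745.8 & 15555.7 & 63623.4\\
$d\lambda$ & 3.5 & 10.6 & 44.4 & 200.462 & 880.9 & 3745.8 & 15555.7 & 63623.4\\
\hline
$d^2$      & 4 & 16 & 64 & 256 & 1024 & 4096 & 16384 & 65536\\
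\hline
\end{tabular}
\caption{Loss of $\zeta_d$ in bits: the maximum observed in \cite{VH14}, the exact
worst case from Corollary~\ref{cor:exact}, and the bound of Theorem~\ref{thm:main}.}
\label{tbl:exact}
\end{table}

\section{Conclusion}

Bayesian inference led Veness and Hutter to their predictor, but its analysis needs
only the bookkeeping of Valiant's rule and Bernoulli's inequality.
An irrelevant variable costs $\lambda\leq d$ bits when it is deleted, and a relevant
one costs at most $d/2$ bits over the whole run.
This count proves their main theorem with half the constant, and gives the exact
worst case loss.

\begin{small}
\begin{thebibliography}{VHOB15}

\bibitem[Lit88]{Lit88}
N.~Littlestone.
\newblock Learning quickly when irrelevant attributes abound: A new
linear-threshold algorithm.
\newblock {\em Machine Learning}, 2(4):285--318, 1988.

\bibitem[Pea88]{Pea88}
J.~Pearl.
\newblock {\em Probabilistic Reasoning in Intelligent Systems: Networks of
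Plausible Inference}.
\newblock Morgan Kaufmann, 1988.

\bibitem[Val84]{Val84}
L.~G. Valiant.
\newblock A theory of the learnable.
\newblock {\em Communications of the ACM}, 27(11):1134--1142, 1984.

\bibitem[VH14]{VH14}
J.~Veness and M.~Hutter.
\newblock Online learning of k-CNF Boolean functions.
\newblock arXiv:1403.6863, March 2014.

\bibitem[VHOB15]{VHOB15}
J.~Veness, M.~Hutter, L.~Orseau, and M.~Bellemare.
\newblock Online learning of k-CNF Boolean functions.
\newblock In {\em Proceedings of the 24th International Joint Conference on
Artificial Intelligence (IJCAI)}, 2015.

\end{thebibliography}
\end{small}

\appendix
\section{List of Notation}

\begin{tabbing}
\hspace{0.15\textwidth} \= \kill
{\bf Symbol}       \> {\bf Meaning}\\[0.5ex]
$a_t$, $x_t$       \> input vector and label in round $t$\\[0.5ex]
$\cS^*$, $s$       \> variables of the target conjunction, and their number\\[0.5ex]
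$\cD_t$            \> variables not deleted before round $t$\\[0.5ex]
$\cZ_t$            \> members of $\cD_t$ that are false in $a_t$\\[0.5ex]
$\cA_t$            \> vectors seen in negative rounds before $t$\\[0.5ex]
$\alpha$           \> the parameter $2^{-d/2^d}$\\[0.5ex]
$\lambda$          \> the cost $-\log(1-\alpha)$ of deleting one variable\\[0.5ex]
$\zeta_d$, $\pi_d$ \> the two predictors of \cite{VH14}\\[0.5ex]
$\cL_n(\rho)$      \> total loss of $\rho$ in the first $n$ rounds
\end{tabbing}

\end{document}
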